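\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Coded Secure Multi-Party Computation with Adversarial and Slow Nodes: The Storage Cost of Perfect Security below $4t+1$ Workers}
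\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study coded secure multi-party computation (MPC) in which honest sources hand shares of massive matrices to $N$ workers, up to $t\geq1$ of which are malicious. A master must learn polynomials in the entries of the matrices with no error and no leakage. Hoseini Najarkolaei, Maddah-Ali and Aref showed that $3t+2m-1$ workers suffice in a synchronous network when each share is a $\frac1m$ fraction of its input, however many multiplications are needed. We ask how much of this survives when messages can be delayed arbitrarily.

Our main result concerns $L$ products $\Ab\Mb_\ell\Bb^T$, where $\Ab$ and $\Bb$ are private $z\times v$ matrices over a finite field with more than $N$ elements, and the public matrices $\Mb_\ell$ are announced one at a time after the sharing. As $v\to\infty$ with the other parameters fixed, the least possible size of a worker's shares, relative to the total input size, tends to $\frac{1}{N-3t}$ if $N>4t$, and to $\frac{1+L/2}{N-3t}$ if $3t<N\leq4t$. The converse covers nonlinear sharing and unlimited interaction. It follows that the asynchronous recovery threshold for $L\geq 2t/m$ successive arbitrary polynomials is exactly $3t+\max\{m,t+1\}$. For a single arbitrary polynomial, we prove that $3t+2m-1$ workers suffice asynchronously if and only if $t\leq2m-2$, and that no bound of the form $3t+f(m)$ holds. Our schemes optimize share size only, and their communication can be exponential in $N$.
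\end{abstract}

\begin{IEEEkeywords}
multi-party computation, coded computing, asynchronous networks, perfect security, converse bounds.
\end{IEEEkeywords}

\section{Introduction}

Owners of private data often have to rely on machines that they do not trust. Secure multi-party computation makes this possible by giving each machine only a share of the data. The BGW protocol \cite{bgw} computes any function on $3t+1$ machines, $t$ of which may be malicious. Its security is \emph{perfect}: the result is never wrong and nothing leaks. However, each of its shares is as large as the input.

Coded computing was developed for inputs that are too large for one machine, and for clusters in which some machines are slow \cite{yu,matdot}. Its secure versions without interaction among the workers handle both slow and malicious workers in a matrix product \cite{makkonen}. To compute arbitrary polynomials, Akbari Nodehi and Maddah-Ali \cite{nodehi} let semi-honest workers interact. Hoseini Najarkolaei, Maddah-Ali and Aref \cite{source} extended this to $t$ malicious workers. With shares of relative size $\frac1m$, their scheme needs $3t+2m-1$ workers, and this number does not grow with the amount of computation.

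The scheme of \cite{source} is synchronous: a worker that does not answer in time counts as one of the $t$ adversaries. It is natural to ask whether the result extends to \emph{asynchronous} networks, where an honest worker can be arbitrarily slow. In the standard model of such networks, perfect MPC is possible exactly when $N>4t$ \cite{bcg}, and allowing the protocol to abort does not help \cite{dppr}. A related bound holds for verifiable secret sharing with a possibly malicious dealer \cite{bkr,ads}. These bounds do not answer the question, because the sources in \cite{source} are honest and can put correlated randomness into the shares. Given enough of Beaver's multiplication triples \cite{beaver91}, $3t+1$ workers suffice asynchronously (see \cite{cp}). The question is whether such randomness must be used up, or whether the workers can reuse or regenerate it within their storage limit.

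Lower bounds on correlated randomness are known for two parties \cite{beaver96,ww,hn}, who cannot create it by themselves. In our setting the honest workers are a majority, and can generate any correlation that is needed against a passive adversary. Lower bounds for an honest majority, such as \cite{dln,dls}, concern communication. To our knowledge, no bound beyond that for secure storage was known for the size of honestly dealt shares when $3t<N\leq4t$.

In this paper we show that the randomness is used up, and we find the exact asymptotic rate for products of wide matrices. If $3t<N\leq4t$, each successive request $\Ab\Mb\Bb^T$, with $\Mb$ unknown at sharing time, costs as much storage as one more input matrix. If $N>4t$, it costs nothing. Thus, in contrast with \cite{source}, the number of workers grows with the amount of computation until it exceeds $4t$. We also prove a lower bound for a single, non-explicit polynomial that the sources know in advance. It determines exactly when the bound $3t+2m-1$ remains valid.

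The converses start by splicing different runs of a protocol, in the manner of \cite{bgw,bcg}. The main step is an entropy potential that drops with every request. We bound the drop by the norm of a randomly signed sum of matrices, an idea adapted from lower bounds for locally decodable codes and private information retrieval \cite{kdw,brdw}. The bound for a single polynomial uses monochromatic boxes of a random function, as in work on private simultaneous messages \cite{fkn,ahms}, and a conditioning step like the one used for spread families \cite{alwz}. The matching schemes combine known tools: polynomial sharing \cite{nodehi,source}, Beaver's masking \cite{beaver91} and replicated keys \cite{maurer}.

Section~\ref{sec:setting} formulates the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:prelim} gives a subroutine for opening shared values. Section~\ref{sec:schemes} builds the schemes from it, and Section~\ref{sec:privacy} proves their privacy. Sections~\ref{sec:splice}, \ref{sec:products} and \ref{sec:single} prove the converses.

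\section{Problem Setting}\label{sec:setting}

The system has $\Gamma$ honest sources, $N$ workers and a master. Source $\gamma$ owns a matrix $\mathbf X^{[\gamma]}$ over a field $\F$ with $q$ elements. The list $X$ of all inputs is uniformly distributed and has $n$ entries in total. Logarithms and entropies are to base $q$. A \emph{polynomial} is a matrix whose entries are polynomials in the entries of $X$. These are the functions obtained by matrix additions and multiplications when public matrices may be used as operands.

Private authenticated links join the workers to each other and to the master. Time is divided into slots. In each slot a party reads the messages delivered to it, tosses finitely many private coins, and sends finite messages. Its \emph{view} consists of its shares, its coins and everything it has received, with time stamps.

An adversary controls a fixed set of at most $t$ workers, where $t\geq1$. It also delays each message by a positive finite number of slots of its choice. Its view consists of the views of its workers and the traffic pattern of the network. Throughout, we write
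\[
h\triangleq N-3t .
\]

A scheme for $L$ requests from a given family of polynomials has three steps.
\begin{enumerate}
\item \textbf{Sharing.} Each source, using its own randomness, sends each worker a fixed number of field symbols and then leaves. The encoding is arbitrary. If each worker receives at most $\sigma$ symbols in total, the \emph{normalized storage} is $\mu\triangleq\sigma/n$.
\item \textbf{Computation and communication.} A request $\Gb_\ell$ from the family is announced, and the workers exchange messages.
\item \textbf{Reconstruction.} The master outputs a result. Steps 2 and 3 may then be repeated, starting in the next slot, for at most $L$ requests in all. The shares are not renewed.
\end{enumerate}
For every list of at most $L$ requests and every adversary, we require the following.
\begin{itemize}
\item \textbf{Correctness.} With probability one, the master outputs $\Gb_\ell(X)$ for each request in finite time.
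\item \textbf{Privacy for the workers.} The adversary's view is independent of $X$.
\item \textbf{Privacy for the master.} The joint view of the master and the adversary is independent of $X$ given the results.
\end{itemize}

\begin{definition}
The \emph{asynchronous recovery threshold} $N^*_{t,\frac1m}(L)$ is the least $N$ for which the following holds over some finite field. For every $\Gamma$ and every multiple $k$ of $m$, there is a scheme for $L$ requests from the family of all polynomials of $\Gamma$ matrices of size $k\times k$, in which each source sends each worker at most $k^2/m$ symbols.
\end{definition}

\begin{remark}
We add two features to the setting of \cite{source}: arbitrary delays and, when $L>1$, reuse of the shares. As there, the storage limit applies to what the sources send, and later messages are unrestricted. Including the adversary's view in the last constraint is natural, since a malicious worker can send its view to the master.
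\end{remark}

\begin{remark}
Our converses hold over every finite field. They also allow the master to send messages, and allow the workers a broadcast channel that is subject to delays. Our schemes use neither, and never consult the clock.
\end{remark}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:products}
Fix $t,z,L\geq1$, $N>3t$ and $q>N$. Let two sources hold $\Ab,\Bb\in\F^{z\times v}$. Let $\mu^*(v)$ be the least normalized storage of a scheme for $L$ requests from the family $\{\Ab\Mb\Bb^T:\Mb\in\F^{v\times v}\}$. Then
\[
\lim_{v\to\infty}\mu^*(v)=
\begin{cases}
\dfrac{1+L/2}{N-3t}, & 3t<N\leq4t,\\[2ex]
\dfrac{1}{N-3t}, & N>4t.
\end{cases}
\]
The lower bound holds for every fixed $q$, and even if one dealer who knows both inputs prepares all the shares.
\end{theorem}

The schemes are in Section~\ref{sec:schemes}, and the converse is in Sections~\ref{sec:splice} and \ref{sec:products}.

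\begin{remark}
At normalized storage $\frac1m+o(1)$, the number of workers needed for $L$ products is therefore
\[
3t+\min\bigl\{\lceil m(1+L/2)\rceil,\ \max\{m,t+1\}\bigr\}.
\]
Each product adds $m/2$ workers until the total exceeds $4t$. For even $L$, the two sources in our scheme send shares of equal size, so the storage limit also holds for each input separately.
\end{remark}

Theorem~\ref{thm:products} uses the fact that the sources do not know the requests. The next theorem lets them tailor the sharing to a single request. Write $\eta_i\triangleq1+\frac12+\dots+\frac1i$.

\begin{theorem}\label{thm:single}
Fix $q$, $t\geq1$, $m\geq1$ and $N=3t+h$, where $1\leq h\leq t$ and
\[
h<m\bigl(1+\eta_{\lfloor t/h\rfloor}\bigr).
\]
For all large $k$ there is a $\{0,1\}$-valued polynomial of $2t+1$ matrices of size $k\times k$ that no scheme can compute with at most $k^2/m$ symbols from each source to each worker. This holds even if the sources know the polynomial in advance.
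\end{theorem}

The proof is in Section~\ref{sec:single}. The polynomial is chosen at random, and we do not bound its degree.

\begin{corollary}\label{cor:threshold}
For all $t,m,L\geq1$, we have $N^*_{t,\frac1m}(L)\leq3t+\max\{m,t+1\}$. Equality holds if $t<2m$ or $t<m(1+L/2)$.
\end{corollary}

\begin{proof}
The upper bound is Algorithm~\ref{alg:poly}. Conversely, \eqref{eq:storage} below gives $h\geq m$. Suppose that $h\leq t$. Theorem~\ref{thm:single} gives $h\geq2m$. Theorem~\ref{thm:products}, with each $k\times k$ input read as one row of length $v=k^2$, gives $h\geq m(1+L/2)$. Either hypothesis contradicts one of these, so $h\geq t+1$.
\end{proof}

\begin{remark}
For one arbitrary polynomial, the $3t+2m-1$ workers of \cite{source} suffice asynchronously if and only if $t\leq2m-2$. Indeed, for these $t$ the upper bound applies, and for larger $t$ Theorem~\ref{thm:single} applies with $h=2m-1$. Since $\eta_i\to\infty$, the theorem also excludes every bound of the form $3t+f(m)$.

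For example, for $t=m=20$ the asynchronous threshold is $81$, below the $99$ workers of \cite{source}. For $t=100$ and $m=10$, that scheme uses $319$ workers. Asynchronously, one request needs at least $329$, and nineteen requests need exactly $401$.
\end{remark}

\begin{remark}
When $t\geq m\max\{2,1+L/2\}$, our bounds for arbitrary polynomials do not meet, and we leave the exact threshold open. All our converses use zero error. We make no claim about schemes that may fail with small probability.
\end{remark}

Finally, consider the basic gate of \cite{source}. Call a sharing \emph{linear} if the shares are a linear function of the input and a uniformly random vector, as in polynomial sharing.

\begin{theorem}\label{thm:gate}
Let $3t<N\leq4t$, and let two sources hold $\Ab,\Bb\in\F^{z\times v}$. Consider the single request $\Ab\Bb^T$, known in advance.
\begin{enumerate}
\item No scheme has a linear sharing, whatever the values of $z$, $v$ and $\mu$.
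\item Every scheme has $\mu\geq\bigl(\frac32-\frac zv\bigr)/(N-3t)$.
\end{enumerate}
\end{theorem}

Thus nonlinear encoding is necessary in this range. Moreover, knowing the request does not lower the limit in Theorem~\ref{thm:products} for $L=1$. The proof is in Section~\ref{sec:single}.

\section{Preliminaries}\label{sec:prelim}

In Sections~\ref{sec:prelim}--\ref{sec:privacy} we assume that $h\geq1$ and $q>N$.

\subsection{Polynomial Sharing}

To share a string, a source pads it and splits it into $h$ equal blocks $u_0,\dots,u_{h-1}$. It draws $t$ further blocks $u_h,\dots,u_{h+t-1}$ uniformly at random. Worker $i$ receives $\sum_ju_j\alpha_i^j$, where the $\alpha_i\in\F$ are distinct and nonzero. By invertibility of Vandermonde matrices, any $t$ shares are uniform and independent of the string, and the string is a linear function of any $t+h$ shares.

\subsection{Opening a Held Value}

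A \emph{committee} is a set of $N-t$ workers, and a \emph{quorum} is a set of $N-2t=t+h$ workers. Some committee is entirely honest. Every committee contains an entirely honest quorum, and every quorum contains an honest worker.

For each request, every committee runs its own \emph{session}, and all sessions run in parallel. A session opens a fixed sequence of values to its members, and finally opens the result to the master. The master outputs the first result that it accepts. Malformed messages are ignored.

\begin{definition}
A committee $\cC$ \emph{holds} a vector $u$ if, for every quorum $\cQ\subseteq\cC$, the protocol prescribes summands with $u=\sum_{i\in\cQ}u_i^\cQ$. Here $u_i^\cQ$ must be a known function of the shares of worker $i$, its keys (if any), and the values opened earlier in the session.
\end{definition}

Every shared string is held. An affine function of held values is held too, even if its coefficients depend on opened values.

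\begin{algo}[Opening a held vector $u$]\label{alg:open}
The receivers are either the members of $\cC$ or the master. Steps 1 and 2 are run for every quorum $\cQ\subseteq\cC$.
\begin{enumerate}
\item Each $i\in\cQ$ sends a fresh uniform pad $b_{ij}$ to every other $j\in\cQ$.
\item When all its pads have arrived, worker $i$ sends $e_i^\cQ=u_i^\cQ+\sum_{j\neq i}(b_{ji}-b_{ij})$ to the receivers.
\item A receiver waits for all these messages. If $\sum_{i\in\cQ}e_i^\cQ$ is the same for all $\cQ$, it accepts that value. Otherwise it abandons the session.
\end{enumerate}
\end{algo}

The pads cancel in an honest quorum. Hence, by induction over the openings of a session, every value accepted by an honest receiver is correct. The session of an honest committee always completes. This proves correctness of both schemes below, once we check that the values they open are held.

\section{The Proposed Schemes}\label{sec:schemes}

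\subsection{Multiplication of Two Matrices with $N>3t$}

\begin{algo}[$L$ products]\label{alg:prod}
Let $\Rb_1,\dots,\Rb_L\in\F^{z\times v}$ be uniform masks, drawn by source 1 for odd $\ell$ and by source 2 for even $\ell$.
\begin{enumerate}
\item Source 1 shares $\Ab$ together with $(\Rb_\ell,\Ab\Rb_\ell^T)$ for all odd $\ell$. Source 2 shares $\Bb$ together with $(\Rb_\ell,\Rb_\ell\Bb^T)$ for all even $\ell$.
\item For odd $\ell$, each session opens $\Eb_\ell=\Bb\Mb_\ell^T-\Rb_\ell$ to its members, and then $\Ab\Eb_\ell^T+\Ab\Rb_\ell^T$ to the master.
\item For even $\ell$, each session opens $\Eb_\ell=\Ab\Mb_\ell-\Rb_\ell$ to its members, and then $\Eb_\ell\Bb^T+\Rb_\ell\Bb^T$ to the master.
\end{enumerate}
\end{algo}

Each opened value is linear in the shared strings, with coefficients known at that point. The value opened to the master is $\Ab\Mb_\ell\Bb^T$. A worker receives at most $(2zv+L(zv+z^2))/h+2$ symbols, so $\mu\to(1+L/2)/h$.

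\subsection{Computing an Arbitrary Polynomial with $N>4t$}

Now any three quorums in a committee have a common member, because each omits $t$ of its $N-t>3t$ workers. This lets the workers make their own masks.

\begin{algo}[Any number of polynomials]\label{alg:poly}
Each source shares only its input. For each request, fix an arithmetic circuit over $\F$. The session of committee $\cC$ runs as follows.
\begin{enumerate}
\item The first member of each quorum $\cQ\subseteq\cC$ draws a uniform key $\kappa_\cQ$, with two coordinates for each multiplication gate, and sends it to $\cQ$. The members of $\cQ$ forward their copies to each other.
\item When a worker has all copies of all its keys, and the copies of each key agree, it sends \texttt{ready} to $\cC$. It continues after receiving \texttt{ready} from all of $\cC$.
\item The gates are evaluated in order. Affine gates need no messages. For a multiplication of held values $a$ and $a'$, let $\rho,\rho'$ be the gate's two coordinates of $\sum_\cQ\kappa_\cQ$. The committee opens $d=a-\rho$ and $d'=a'-\rho'$, and then holds
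\[
aa'=dd'+d\rho'+d'\rho+\rho\rho'.
\]
\item The output of the circuit is opened to the master.
\end{enumerate}
\end{algo}

Once any honest worker passes Step 2, the honest members of each quorum $\cQ$ have the same key, and $\kappa_\cQ$ denotes this value. Each term in the expansion of $\rho$, $\rho'$ or $\rho\rho'$ involves at most two keys. Every quorum has a member who holds both, and we assign the term to the first such member. So $\rho$, $\rho'$ and $\rho\rho'$ are held.

An input with $k^2$ entries has shares of $\lceil k^2/h\rceil$ symbols, and likewise for other shapes. This gives the remaining upper bounds in Theorem~\ref{thm:products} and Corollary~\ref{cor:threshold}.

\section{Proof of Privacy for the Proposed Schemes}\label{sec:privacy}

Fix the input, the requests and the adversary. We show how to generate the views of the adversary and the master from the results alone.

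\emph{Messages in an opening.} Let $\cQ^+\neq\emptyset$ be the honest part of a quorum $\cQ$. For $i\in\cQ^+$,
\[
e_i^\cQ=\xi_i+\sum_{j\in\cQ\setminus\cQ^+}(b_{ji}-b_{ij}),
\qquad
\xi_i\triangleq u_i^\cQ+\sum_{j\in\cQ^+\setminus\{i\}}(b_{ji}-b_{ij}).
\]
The pads between honest workers are hidden and are used nowhere else. They make $(\xi_i)_{i\in\cQ^+}$ uniform subject to
\[
\sum_{i\in\cQ^+}\xi_i=u-\sum_{j\in\cQ\setminus\cQ^+}u_j^\cQ .
\]
We may therefore draw the $\xi_i$ in this way. In each session, fix an honest quorum $\cQ_0$. The prescribed summands of the malicious workers depend only on their shares, the keys other than $\kappa_{\cQ_0}$, and earlier opened values. The copies of $\kappa_{\cQ_0}$ always agree. Hence the honest shares and $\kappa_{\cQ_0}$ now influence the two views only through the values $u$ being opened.

\emph{Values opened to workers.} In Algorithm~\ref{alg:prod}, the matrices $\Eb_\ell$ are the same in all sessions. Together with the malicious workers' shares, they are jointly uniform for every input.

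In Algorithm~\ref{alg:poly}, the malicious shares are again uniform. The list of values that a session opens to its members is a function of the input minus $\sum_\cQ\kappa_\cQ$. The key $\kappa_{\cQ_0}$ has no influence before an honest worker passes Step 2, and by then the other keys of the session are fixed. So the list is uniform and independent of the past, and we may draw it as such.

\emph{Conclusion.} The input now enters only through the results opened to the master, which proves privacy for the master. Replacing a result by zero amounts to shifting one honest message to the master, in each quorum, by the same vector. This changes neither whether nor when the master accepts, nor anything that the adversary sees. Privacy for the workers follows.

\section{Splicing Runs of a Scheme}\label{sec:splice}

Consider any scheme. By adding idle workers if necessary, assume that $h\geq0$. Split the workers into sets $\cK$ and $\cT$ of size $t$, and a set $\cH$ of size $t+h$. For any $r\geq1$ with $rh\leq t+h$, split $\cH$ into groups $\cP_1,\dots,\cP_r$ of size $h$ and a possibly empty remainder $\cP_0$.

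Let $S_j$ denote the shares of $\cP_j$. We call $s=(s_0,\dots,s_r)$ a \emph{possible sharing} of $x$ if it has positive probability given $X=x$.

In the \emph{reference run}, the workers in $\cK$ are silent, everyone else follows the protocol, and every message takes one slot. Since $\cK$ could be malicious, the master outputs the correct results. The \emph{record} $\Pi_\ell$ consists of the following, up to the slot of the $\ell$-th output:
\begin{itemize}
\item the views of the master and of $\cP_0$, which determine the first $\ell$ requests and results;
\item all delivered broadcasts, and all messages delivered between different groups, with time stamps.
\end{itemize}
Put $\Pi_0\triangleq S_0$. For a record $\pi$, let $D(\pi)$ be the set of inputs that give the results in $\pi$ on the requests in $\pi$. We say that $s_j$ \emph{occurs with} $\pi$ if $\Pr(\Pi_\ell=\pi,S_j=s_j)>0$.

\begin{lemma}\label{lem:splice}
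Fix the requests and a record $\pi$ of positive probability, and let $s_0$ be the value of $S_0$ in $\pi$.
\begin{enumerate}
\item Given $\Pi_\ell=\pi$ and any $r-1$ of $S_1,\dots,S_r$, the input $X$ is uniform on $D(\pi)$.
\item Suppose that each of $s_1,\dots,s_r$ occurs with $\pi$, and that $(s_0,\dots,s_r)$ is a possible sharing of $x$. Then $x\in D(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\ell=0$, part 1 follows from privacy for the workers and part 2 is trivial. Otherwise, let $\pi$ end in slot $\tau$, and let only the first $\ell$ requests be issued.

1) Consider the adversary that controls the $t$ workers in $\cH\setminus\cP_j$ and follows the protocol. It delays all messages from $\cK$ beyond slot $\tau$, and delivers the others in one slot. Up to slot $\tau$, the parties outside $\cK$ see a reference run. The event that $\Pi_\ell=\pi$ and $S_i=s_i$ for all $i\neq j$ is determined by the views of this adversary and the master. By privacy, its probability given $X=x$ is the same for all $x\in D(\pi)$. By correctness, it is zero for other $x$. Bayes' rule gives the claim.

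2) For each $j\geq1$, choose a reference run $\omega_j$ of positive probability with record $\pi$ and $S_j=s_j$. These runs may have different inputs. Now let the input be $x$, let $\cK$ be honest but delayed beyond slot $\tau$, and let $\cT$ be malicious. The workers in $\cT$ send to $\cP_j$ what they sent in $\omega_j$. Their broadcasts, and their messages to $\cP_0$ and the master, follow $\pi$. All messages not from $\cK$ take one slot.

With positive probability, the shares of $\cH$ are $(s_0,\dots,s_r)$, each $\cP_j$ tosses the coins of $\omega_j$, and $\cP_0$ and the master toss the coins in $\pi$. On this event we claim that, up to slot $\tau$, each $\cP_j$ has its view from $\omega_j$, while $\cP_0$ and the master have their views from $\pi$.

We use induction on the slot. Messages inside $\cP_j$, and from $\cT$ to $\cP_j$, are those of $\omega_j$. Every other message delivered to $\cH$ or the master is determined by $\pi$, and so is common to all the $\omega_j$. Its sender does send it, by the induction hypothesis or by the choice of adversary. This proves the claim.

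The master thus outputs the results in $\pi$ with positive probability on input $x$. Correctness gives $x\in D(\pi)$.
\end{proof}

We will use two consequences.

First, \emph{if $s$ is a possible sharing of both $x$ and $x'$, then $\Gb(x)=\Gb(x')$ for every $\Gb$ in the family}. To see this, take a reference run with request $\Gb$, input $x$ and shares $s$, and apply part 2 to $x'$. Put $\delta\triangleq H(X\mid S_0,\dots,S_r)$, which does not depend on $r$. For the family of all polynomials, $\delta=0$.

For the family of Theorem~\ref{thm:products}, the values $\Ab\Mb\Bb^T$ determine every product of an entry of $\Ab$ and an entry of $\Bb$. Unless one matrix is zero, this fixes the pair up to the scalings $(c\Ab,c^{-1}\Bb)$. Hence $\delta\leq1+2zv\cdot2q^{-zv}\leq3$.

Taking $r=1$ and using part 1, we obtain
\begin{equation}\label{eq:storage}
h\sigma\geq I(X;S_1\mid S_0)=n-\delta .
\end{equation}
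This is the familiar bound for one-round perfectly secure transmission \cite{ffgv}. It proves the converse of Theorem~\ref{thm:products} for $N>4t$.

Second, say that a request \emph{separates} source $\gamma$ if any two values of $\mathbf X^{[\gamma]}$ give different results for some choice of the other inputs. In that case, \emph{the shares that $\cH$ receives from source $\gamma$ determine $\mathbf X^{[\gamma]}$}. Indeed, the sources share independently. If the same shares were possible for two values, we could append a sharing of suitable other inputs and contradict the first consequence.

\section{Proof of the Converse for Successive Products}\label{sec:products}

Let $1\leq h\leq t$ and $r=2$. Let $\chi$ be a nontrivial additive character of $\F$, and let $\|\cdot\|$ denote the spectral norm.

\subsection{A Norm Bound}

\begin{lemma}\label{lem:norm}
Let $D$ be a set of pairs $x=(\Ab,\Bb)$ of $z\times v$ matrices. Let $\Wb_x$, $x\in D$, be real matrices of a common shape, with at most $q^d$ rows and $\|\Wb_x\|\leq1$. Put
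\[
\Ub_\Mb\triangleq\sum_{x\in D}\chi\bigl(\tr(\Ab\Mb\Bb^T)\bigr)\Wb_x .
\]
For uniform $\Mb\in\F^{v\times v}$ and every integer $p\geq1$,
\[
\E\|\Ub_\Mb\|\leq q^{\,zv+2pz^2+d/(2p)} .
\]
\end{lemma}

\begin{proof}
We have $(\E\|\Ub_\Mb\|)^{2p}\leq\E\tr\bigl((\Ub_\Mb\Ub_\Mb^*)^p\bigr)$. Expand the right side over sequences $x_1,\dots,x_{2p}$. The product of the characters has mean one if
\begin{equation}\label{eq:relation}
\sum_{i=1}^{2p}(-1)^i\Ab_i^T\Bb_i=\mathbf 0,
\end{equation}
and mean zero otherwise. The trace of $\Wb_{x_1}\Wb_{x_2}^T\cdots\Wb_{x_{2p}}^T$ has absolute value at most $q^d$.

To count the solutions of \eqref{eq:relation}, stack the matrices $(-1)^i\Ab_i$ into one matrix with $a=2pz$ rows, and do the same with the $\Bb_i$. The equation says that the $v$ columns of the first stack lie in a subspace $V\subseteq\F^a$, and those of the second lie in $V^\perp$. There are at most $q^{a^2}$ subspaces, and each gives $q^{av}$ pairs. The expected trace is therefore at most $q^{d+a^2+av}$. Taking the $2p$-th root finishes the proof.
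\end{proof}

\subsection{The Potential}

Consider the reference run with independent uniform matrices $\Mb_1,\dots,\Mb_L$. Since $\Mb_\ell$ is announced after the previous output, it is independent of $(X,S_1,S_2,\Pi_{\ell-1})$. The record includes the requests, so Lemma~\ref{lem:splice} still applies. Define
\[
\Phi_\ell\triangleq H(S_1\mid S_2,X,\Pi_\ell)+H(S_2\mid S_1,X,\Pi_\ell)\geq0 .
\]
This measures the randomness in the shares that remains unspent. Initially,
\[
H(S_1\mid S_2,X,S_0)=H(S_1\mid S_2,S_0)-I(X;S_1\mid S_2,S_0)\leq h\sigma-(2zv-3),
\]
by Lemma~\ref{lem:splice}(1) and $\delta\leq3$. By symmetry,
\begin{equation}\label{eq:start}
\Phi_0\leq2h\sigma-4zv+6 .
\end{equation}

Write $P$ for probability mass functions in the reference run, and set
\[
\varphi_\ell\triangleq\frac{\sqrt{P(S_1\mid\Pi_\ell)\,P(S_2\mid\Pi_\ell)}}{P(S_1,S_2\mid X,\Pi_\ell)} .
\]
Given $\Pi_\ell$, each $S_j$ alone is independent of $X$. Hence
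\begin{equation}\label{eq:pointwise}
2\,\E\log\varphi_\ell=2H(S_1,S_2\mid X,\Pi_\ell)-H(S_1\mid X,\Pi_\ell)-H(S_2\mid X,\Pi_\ell)=\Phi_\ell .
\end{equation}

\begin{lemma}\label{lem:drop}
For $1\leq\ell\leq L$ and every integer $p\geq1$,
\[
\Phi_\ell\leq\Phi_{\ell-1}-2zv+(2\ell+4p)z^2+h\sigma/p .
\]
\end{lemma}

\begin{proof}
Fix a value $\pi$ of $\Pi_{\ell-1}$. For $x\in D(\pi)$, define a matrix whose rows and columns are the values $s_1$ and $s_2$ that occur with $\pi$:
\[
\Wb_x(s_1,s_2)\triangleq\frac{P(s_1,s_2\mid x,\pi)}{\sqrt{P(s_1\mid\pi)\,P(s_2\mid\pi)}} .
\]
It has at most $q^{h\sigma}$ rows. By Lemma~\ref{lem:splice}(1), the numerator has marginals $P(s_1\mid\pi)$ and $P(s_2\mid\pi)$. The Cauchy--Schwarz inequality therefore gives $\|\Wb_x\|\leq1$. Form $\Ub_\Mb$ as in Lemma~\ref{lem:norm}, with $D=D(\pi)$.

Let $\pi'$ be a value of $\Pi_\ell$ that extends $\pi$, with last request $\Mb$. Define the unit vectors
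\[
f(s_1)\triangleq\sqrt{P(s_1\mid\pi')},\qquad g(s_2)\triangleq\sqrt{P(s_2\mid\pi')} .
\]
Note that $1/\varphi_{\ell-1}=\Wb_X(S_1,S_2)$. For $x\in D(\pi')$, this gives
\begin{equation}\label{eq:ratio}
\E\Bigl[\frac{\varphi_\ell}{\varphi_{\ell-1}}\Bigm|x,\pi'\Bigr]
=\sum_{(s_1,s_2):\,P(s_1,s_2\mid x,\pi')>0}f(s_1)\Wb_x(s_1,s_2)g(s_2)\leq f^T\Wb_xg .
\end{equation}
For $x\in D(\pi)\setminus D(\pi')$ we have $f^T\Wb_xg=0$. A nonzero term would give values $s_1,s_2$ that each occur with $\pi'$ and form, with $s_0$, a possible sharing of $x$. Lemma~\ref{lem:splice}(2) forbids this.

The value $\Ab\Mb\Bb^T$ is constant on $D(\pi')$, so all remaining terms of $f^T\Ub_\Mb g$ have the same phase. Thus
\[
\sum_{x\in D(\pi')}f^T\Wb_xg=|f^T\Ub_\Mb g|\leq\|\Ub_\Mb\| .
\]
Averaging \eqref{eq:ratio} over the uniform $x\in D(\pi')$ yields
\begin{equation}\label{eq:ratio2}
\E\Bigl[\frac{\varphi_\ell}{\varphi_{\ell-1}}\Bigm|\pi'\Bigr]\leq\frac{\|\Ub_\Mb\|}{|D(\pi')|} .
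\end{equation}

Given $\pi$ and $\Mb$, the input is uniform on $D(\pi)$, and the new result splits this set into at most $q^{z^2}$ parts. Hence
\[
\E\Bigl[\frac1{|D(\Pi_\ell)|}\Bigm|\pi,\Mb\Bigr]\leq\frac{q^{z^2}}{|D(\pi)|},
\qquad\text{and by induction}\qquad
\E\frac1{|D(\Pi_{\ell-1})|}\leq q^{(\ell-1)z^2-2zv}.
\]
Average \eqref{eq:ratio2} first over $\pi'$ given $(\pi,\Mb)$, then over $\Mb$ using Lemma~\ref{lem:norm}, and finally over $\pi$. We get
\[
\log\E\frac{\varphi_\ell}{\varphi_{\ell-1}}\leq-zv+(\ell+2p)z^2+\frac{h\sigma}{2p}.
\]
Jensen's inequality and \eqref{eq:pointwise} complete the proof.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:products}}

Sum Lemma~\ref{lem:drop} over $\ell$, and use $\Phi_L\geq0$ and \eqref{eq:start}. For every $p\geq1$,
\[
\Bigl(2+\frac Lp\Bigr)h\sigma\geq(4+2L)zv-L(L+1+4p)z^2-6 .
\]
With $p=\lceil\sqrt v\,\rceil$, this gives
\[
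\mu=\frac{\sigma}{2zv}\geq\frac{1+L/2}{h}-O(v^{-1/2}).
\]
Neither this argument nor \eqref{eq:storage} used the independence of the two sharings or the condition $q>N$. \hfill$\square$

\section{Proof of the Converses for a Single Request}\label{sec:single}

\subsection{Proof of Theorem~\ref{thm:gate}}

Take $r=2$.

1) Fix a reference run with input $(\mathbf0,\mathbf0)$, shares $(s_0,s_1,s_2)$ and record $\pi$. Choose $\Ab,\Bb$ with $\Ab\Bb^T\neq\mathbf0$. Both $(\Ab,\mathbf0)$ and $(\mathbf0,\Bb)$ lie in $D(\pi)$. By Lemma~\ref{lem:splice}(1), they have possible sharings $(s_0,s_1',s_2)$ and $(s_0,s_1,s_2')$, where $s_1'$ and $s_2'$ occur with $\pi$. If the sharing is linear, then
\[
(s_0,s_1',s_2')=(s_0,s_1',s_2)+(s_0,s_1,s_2')-(s_0,s_1,s_2)
\]
is a possible sharing of $(\Ab,\Bb)$. This contradicts Lemma~\ref{lem:splice}(2).

2) Write $S_j=(S_j^A,S_j^B)$ according to the source, and let $\Omega\triangleq(\Pi_1,S_1^A,S_2^B)$. The request separates both sources, so $(\Pi_1,S_1^A,S_2)$ determines $\Ab$. Hence
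\[
H(\Bb\mid\Omega)\geq H(X\mid\Pi_1,S_1^A,S_2)\geq H(X\mid\Pi_1,S_2)-H(S_1^A)\geq2zv-z^2-H(S_1^A),
\]
where the last step uses Lemma~\ref{lem:splice}(1). Likewise, $H(\Ab\mid\Omega)\geq2zv-z^2-H(S_2^B)$.

Fix a value of $\Omega$. Among the runs with this value, take $s_2$ from one whose first input is $\Ab$, and $s_1$ from one whose second input is $\Bb$. Since the sources are independent, $(s_0,s_1,s_2)$ is a possible sharing of $(\Ab,\Bb)$. By Lemma~\ref{lem:splice}(2), $\Ab\Bb^T$ is the same for all such pairs.

The rows of the differences $\Ab-\Ab'$ are therefore orthogonal to the rows of the differences $\Bb-\Bb'$. The two spans have total dimension at most $v$, so $H(\Ab\mid\Omega)+H(\Bb\mid\Omega)\leq zv$. Consequently,
\[
H(S_1^A)+H(S_2^B)\geq3zv-2z^2 .
\]
Add the same inequality with the two groups exchanged. The four strings have at most $2h\sigma$ symbols in total, so $h\sigma\geq3zv-2z^2$. \hfill$\square$

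\subsection{Proof of Theorem~\ref{thm:single}}

Take $r=\lfloor t/h\rfloor+1$, $\Gamma=2t+1$, $n=\Gamma k^2$ and $w=\lfloor q^n/n^2\rfloor$. Pad every share to $\lfloor k^2/m\rfloor$ symbols. Asymptotic notation refers to $k\to\infty$. We show that a scheme would give a short description of many zeros of the polynomial, which a random function does not admit.

\textbf{Step 1: Choosing the polynomial.} A \emph{decoder} $\lambda$ consists of one partial map for each source, from the shares that this source sends to $\cH$ into $\F^{k\times k}$. It assigns an input $\lambda(s)$ to $s$ whenever all $\Gamma$ maps are defined. A \emph{small box} is a set $\mathcal B=\{s_0\}\times R_1\times\dots\times R_r$ of share values with $1\leq|R_j|\leq w$.

Since $|\cH|\leq2t$, there are at most $(q^{k^2}+1)^{\Gamma q^{2tk^2}}$ decoders and at most $q^{2tnw}$ small boxes. Both numbers are $2^{o(q^n)}$.

Let $G:\F^n\to\{0,1\}$ be uniformly random, and let $D=G^{-1}(0)$. Like every function on $\F^n$, it is a polynomial. With probability $1-o(1)$:
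\begin{enumerate}
\item[(a)] $|D|\geq q^n/3$;
\item[(b)] $G$ separates every source;
\item[(c)] no decoder $\lambda$ and small box $\mathcal B$ satisfy both $\lambda(\mathcal B)\subseteq D$ and $|\lambda(\mathcal B)|\geq q^n/6^{r+1}$.
\end{enumerate}
Here (a) is the law of large numbers, and (b) fails with probability at most $\Gamma q^{2k^2}2^{-q^{n-k^2}}$. For (c), each pair $(\lambda,\mathcal B)$ is a violation with probability at most $2^{-q^n/6^{r+1}}$, and we take a union bound.

Fix such a $G$, and suppose that some scheme computes it. By (b) and Section~\ref{sec:splice}, there is a decoder such that $\lambda(s)=x$ exactly when $s$ is a possible sharing of $x$.

Fix a record $\pi$ with result $0$, and let $\nu$ be the law of $(S_1,\dots,S_r)$ given $\pi$. We omit the fixed $s_0$ from the notation, and take complements in $[r]=\{1,\dots,r\}$. By Lemma~\ref{lem:splice}(1), $X=\lambda(S)$ is uniform on $D$ given any $r-1$ coordinates. In particular, on the support of $\nu$,
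\begin{equation}\label{eq:last}
\nu(s_j\mid s_{\{j\}^c})\leq1/|D| .
\end{equation}

\textbf{Step 2: Finding weakly correlated groups.} For $\emptyset\neq J\subseteq I\subseteq[r]$, call the pair $(I,J)$ \emph{light} at $s$ if
\begin{equation}\label{eq:light}
|D|\,\nu(s_J\mid s_{J^c})\leq\prod_{j\in J}w\,\nu(s_j\mid s_{I^c}).
\end{equation}
Each $S_j$ takes at most $q^{hn/m}$ values. So, with probability at least $\frac12$, a sample $s$ from $\nu$ has $\nu(s_j)\geq q^{-hn/m}/(2r)$ for all $j$. We claim that, for large $k$, some pair $(I,I)$ is light at every such $s$.

Suppose not. Let $E_i$ be the average of $-\log\nu(s_I\mid s_{I^c})$ over the sets $I$ of size $i$. By the chain rule, the average of $-\log\nu(s_j\mid s_{I^c})$ over these $I$ and $j\in I$ is $E_i-E_{i-1}$. Averaging the logarithms of the failed inequalities \eqref{eq:light} gives, for $2\leq i\leq r$,
\begin{equation}\label{eq:rec}
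i(E_i-E_{i-1})-E_i>i\log w-\log|D|\geq(i-1)n-O(\log n).
\end{equation}
Dividing by $i(i-1)$, we get
\[
\frac{E_i}{i}\geq\frac{E_{i-1}}{i-1}+\frac ni-O(\log n).
\]
By \eqref{eq:last} and (a), $E_1\geq n-O(1)$. Hence $E_r/r\geq\eta_rn-O(\log n)$. Using \eqref{eq:rec} once more,
\[
E_r-E_{r-1}\geq\frac{E_r}{r}+\Bigl(1-\frac1r\Bigr)n-O(\log n)\geq(1+\eta_{r-1})n-O(\log n).
\]
But $E_r-E_{r-1}$ is the average of $-\log\nu(s_j)$, which is at most $hn/m+O(1)$. This contradicts $h<m(1+\eta_{r-1})$ and proves the claim.

\textbf{Step 3: Conditioning.} For each such $s$, choose a light pair $(I,J)$ with $J$ minimal under inclusion for that $I$. There are at most $3^r$ pairs, so one of them is chosen with probability at least $3^{-r}/2$. Fix this pair, and call the points that choose it \emph{good}. Fix also a value of $s_{J^c}$ given which the good points still have probability at least $3^{-r}/2$.

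Since $I^c\subseteq J^c$, this fixes the distributions $\theta_j(s_j)\triangleq\nu(s_j\mid s_{I^c})$ for $j\in J$. The input is still uniform on $D$. Let $\nu_x$ be the law of $S_J$ given $s_{J^c}$ and $X=x$, and let $g_x$ be the probability of the good points under $\nu_x$. Then
\begin{equation}\label{eq:mass}
\sum_{x\in D}g_x\geq3^{-r}|D|/2 .
\end{equation}
For every good $s$ with $\lambda(s)=x$, and every $U\subseteq J$, we have
\begin{equation}\label{eq:spread}
\nu_x(s_U)\leq\prod_{j\in U}w\,\theta_j(s_j).
\end{equation}
For $U=J$ this is \eqref{eq:light}, and for $U=\emptyset$ it is trivial. Otherwise, $S_U$ is independent of $X$ given $s_{J^c}$, so
\[
\nu_x(s_U)=\nu(s_U\mid s_{J^c})=\frac{\nu(s_J\mid s_{J^c})}{\nu(s_{J\setminus U}\mid s_{(J\setminus U)^c})}.
\]
The pair $(I,J)$ is light and $(I,J\setminus U)$ is not. Dividing the two inequalities gives \eqref{eq:spread}.

\textbf{Step 4: Sampling a small box.} Draw $w$ independent samples from each $\theta_j$, $j\in J$. With the fixed coordinates, they span a small box $\mathcal B$. All its coordinate values occur with $\pi$, so $\lambda(\mathcal B)\subseteq D$ by Lemma~\ref{lem:splice}(2).

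For $x\in D$, let $V_x$ be the average of
\[
\mathbf1\{s\text{ is good}\}\,\frac{\nu_x(s_J)}{\prod_{j\in J}\theta_j(s_j)}
\]
over the $w^{|J|}$ ways to pick one sample for each $j\in J$. Then $\E V_x=g_x$, and $V_x>0$ implies $x\in\lambda(\mathcal B)$.

To bound the second moment, group the pairs of picks by the set $U$ of coordinates in which they use the same sample. A given $U$ accounts for a fraction at most $w^{-|U|}$ of the pairs. By \eqref{eq:spread},
\[
\E V_x^2\leq\sum_{U\subseteq J}\sum_{s_U}\frac{\nu_x(S\text{ is good},\,S_U=s_U)^2}{\prod_{j\in U}w\,\theta_j(s_j)}\leq2^rg_x .
\]
The Cauchy--Schwarz inequality gives $\Pr(V_x>0)\geq2^{-r}g_x$. By \eqref{eq:mass} and (a),
\[
\E|\lambda(\mathcal B)|\geq2^{-r}\,3^{-r}|D|/2\geq q^n/6^{r+1}.
\]
Some small box therefore violates (c). Hence no scheme computes $G$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{bgw} M.~Ben-Or, S.~Goldwasser, and A.~Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{Proc. STOC}, 1988.

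\bibitem{yu} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Straggler mitigation in distributed matrix multiplication: Fundamental limits and optimal coding,'' arXiv:1801.07487, 2018.

\bibitem{matdot} S.~Dutta, M.~Fahim, F.~Haddadpour, H.~Jeong, V.~Cadambe, and P.~Grover, ``On the optimal recovery threshold of coded matrix multiplication,'' arXiv:1801.10292, 2018.

\bibitem{makkonen} O.~Makkonen and C.~Hollanti, ``General framework for linear secure distributed matrix multiplication with Byzantine servers,'' arXiv:2205.07052, 2022.

\bibitem{nodehi} H.~Akbari Nodehi and M.~A. Maddah-Ali, ``Secure coded multi-party computation for massive matrix operations,'' arXiv:1908.04255, 2019.

\bibitem{source} S.~R. Hoseini Najarkolaei, M.~A. Maddah-Ali, and M.~R. Aref, ``Coded secure multi-party computation for massive matrices with adversarial nodes,'' arXiv:2004.04985, 2020.

\bibitem{bcg} M.~Ben-Or, R.~Canetti, and O.~Goldreich, ``Asynchronous secure computation,'' in \emph{Proc. STOC}, 1993.

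\bibitem{dppr} I.~Damg{\aa}rd, S.~Patil, A.~Patra, and L.~Roy, ``New upper and lower bounds for perfectly secure MPC,'' Cryptology ePrint Archive, Paper 2025/1206.

\bibitem{bkr} M.~Ben-Or, B.~Kelmer, and T.~Rabin, ``Asynchronous secure computations with optimal resilience,'' in \emph{Proc. PODC}, 1994.

\bibitem{ads} I.~Abraham, D.~Dolev, and G.~Stern, ``Revisiting asynchronous fault tolerant computation with optimal resilience,'' arXiv:2006.16686, 2020.

\bibitem{beaver91} D.~Beaver, ``Efficient multiparty protocols using circuit randomization,'' in \emph{Proc. CRYPTO}, 1991.

\bibitem{cp} A.~Choudhury and A.~Patra, ``An efficient framework for unconditionally secure multiparty computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{beaver96} D.~Beaver, ``Correlated pseudorandomness and the complexity of private computations,'' in \emph{Proc. STOC}, 1996.

\bibitem{ww} S.~Winkler and J.~Wullschleger, ``On the efficiency of classical and quantum oblivious transfer reductions,'' in \emph{Proc. CRYPTO}, 2010.

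\bibitem{hn} K.~Hiwatashi and K.~Nuida, ``Exponential correlated randomness is necessary in communication-optimal perfectly secure two-party computation,'' in \emph{Proc. ITC}, 2023.

\bibitem{dln} I.~Damg{\aa}rd, K.~G. Larsen, and J.~B. Nielsen, ``Communication lower bounds for statistically secure MPC, with or without preprocessing,'' in \emph{Proc. CRYPTO}, 2019.

\bibitem{dls} I.~Damg{\aa}rd, B.~Li, and N.~I. Schwartzbach, ``More communication lower bounds for information-theoretic MPC,'' in \emph{Proc. ITC}, 2021.

\bibitem{kdw} I.~Kerenidis and R.~de~Wolf, ``Exponential lower bound for 2-query locally decodable codes via a quantum argument,'' \emph{J. Comput. Syst. Sci.}, vol.~69, 2004.

\bibitem{brdw} A.~Ben-Aroya, O.~Regev, and R.~de~Wolf, ``A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs,'' in \emph{Proc. FOCS}, 2008.

\bibitem{fkn} U.~Feige, J.~Kilian, and M.~Naor, ``A minimal model for secure computation,'' in \emph{Proc. STOC}, 1994.

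\bibitem{ahms} B.~Applebaum, T.~Holenstein, M.~Mishra, and O.~Shayevitz, ``The communication complexity of private simultaneous messages, revisited,'' in \emph{Proc. EUROCRYPT}, 2018.

\bibitem{alwz} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, vol.~194, 2021.

\bibitem{maurer} U.~Maurer, ``Secure multi-party computation made simple,'' \emph{Discrete Appl. Math.}, vol.~154, 2006.

\bibitem{ffgv} M.~Fitzi, M.~Franklin, J.~Garay, and S.~H. Vardhan, ``Towards optimal and efficient perfectly secure message transmission,'' in \emph{Proc. TCC}, 2007.

\end{thebibliography}

\end{document}
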